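\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\theenumi}{\roman{enumi}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
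\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\codim}{codim}

\title[Error Bounds under a Rank Constraint]{Error Bounds for PSD Matrices of
Bounded Rank and an Affine Subspace: a Threshold at Half the Codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study H\"older error bounds for an affine subspace $E$ of the $n\times n$
symmetric matrices and the set of positive semidefinite matrices of rank at most
$r$. Let $m$ be the codimension of the linear span of $E$. We prove that for
$r>m/2$ an error bound always holds with an exponent depending only on $m$.
For $r<m/2$ the best exponent can tend to zero as $n$ grows, even under Slater's
condition, and alternating projections slow down accordingly. For $r\geq m$ we
obtain the optimal exponent in terms of the singularity degree. The proof
analyzes the leading terms of the equations along an arc of approximate solutions.
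\end{abstract}

\maketitle

\section{Introduction}

Let $\S^n$ be the space of real symmetric matrices of order $n$, let $\S^n_+$ be
the positive semidefinite cone, and put $\S^n_r=\{X\in\S^n_+:\rank X\leq r\}$.
Many problems ask for a point of $\S^n_r$ in a given affine subspace $E$.
Methods such as alternating projections produce matrices $X\in\S^n_r$ that are
close to $E$, and one needs to know whether they are close to a solution.
Suppose $E\cap\S^n_r\neq\emptyset$. We say that $E$ and $\S^n_r$ satisfy an
\textit{error bound with exponent $\gamma$} if, on each bounded subset of $\S^n_r$,
\[
 \dist(X,E\cap\S^n_r)\leq C\dist(X,E)^\gamma
\]
for some constant $C$. We count the constraints by $\codim\Span E$. This number
is $\codim E$ if $O\in E$, and $\codim E-1$ otherwise.

Without the rank constraint, the order $n$ plays no role. Sturm \cite{St} proved
an error bound with exponent $2^{-d}$, where $d\leq\codim\Span E$ is the
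singularity degree of $E\cap\S^n_+$. This yields a convergence rate for
alternating projections \cite{DLW}. When $E$ is a line meeting $\S^n_+$ in one
point, Ochiai, Sekiguchi and Waki \cite{OSW1} obtained the rate $O(k^{-1/2})$ for
all $n$ and $d$, by showing that the leading terms of the eigenvalues along $E$
have degree at most $2$. Matrices of low rank already appear in their analysis
of the slowest sequences for $3$-planes \cite{OSW2}.

Much less is known under a rank constraint. Alternating projections converge
linearly near a strongly regular intersection \cite{Lu}. Without regularity, the
general estimates for polynomial systems \cite{LMP,BM} give exponents that are
exponentially small in $n$. Exponents independent of the dimension are known for
one quadratic equation over a polyhedron \cite{LS} and for the trust region
subproblem \cite{JL}.

We ask how large the rank must be for the exponent to be independent of $n$.
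Solutions exist once $r$ is about $\sqrt{2\codim E}$ \cite{Ba,Pa}, so one might
expect the same size here. Our main theorem shows that the transition occurs at
half the number of constraints.

\begin{thm}\label{thm:main}
Let $m$ and $r$ be positive integers.
\begin{enumerate}
\item There is a number $N$, depending only on $m$, with the following property.
If $r>m/2$, then for every $n$ and every affine subspace $E\subset\S^n$ that meets
$\S^n_r$ and has $\codim\Span E\leq m$, the sets $E$ and $\S^n_r$ satisfy an error
bound with exponent $1/N$.
\item If $r<m/2$, then for every $n\geq r+3$ there is a linear subspace
$E\subset\S^n$ of codimension at most $m$ that contains a positive definite matrix
and for which no error bound holds with an exponent greater than
$\frac{1}{2(n-r-1)}$.
\end{enumerate}
\end{thm}

Part (i) assumes no constraint qualification, and the intersection may have any
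dimension. The critical case $r=m/2$ is not decided here. For $m/2<r<m$ our proof
gives no explicit value of $N$. For larger ranks, the rank constraint costs at most
one more square root than Sturm's bound.

\begin{thm}\label{thm:sd}
Suppose that $E$ meets $\S^n_r$ and $r\geq\codim\Span E$. If $E\cap\S^n_+$ has
singularity degree $d$, then $E$ and $\S^n_r$ satisfy an error bound with exponent
$2^{-(d+1)}$.
\end{thm}

Both the exponent and the bound on $r$ are sharp (Examples \ref{ex:sharp} and
\ref{ex:cubic}). The proof of Theorem \ref{thm:sd} uses a descent direction of
rank one, an idea familiar from the Burer--Monteiro method \cite{BVB}. Such a
direction need not exist for $r<m$, and the range $m/2<r<m$ is the main subject of
the paper. A threshold at half the number of constraints is also known for a
different question, the absence of spurious local minima for the Max-Cut
constraints \cite{BVB,OSV}.

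We write $X=YY^T$ and expand the equations along an arc $Y(t)$ of approximate
solutions. As in \cite{OSW1}, the information lies in the leading terms. Here they
are matrix polynomials in two variables, and their span is closed under a
derivative. Roughly speaking, this forces each equation that obstructs a motion of
$Y$ to be accompanied by a second equation (Proposition \ref{prop:count}), which
explains the factor $2$. We deduce that the leading system has a regular zero
(Theorem \ref{thm:regular}), and lift it to an exact solution near the arc
(Theorem \ref{thm:lift}). The closedness is analogous to a classical property of
fundamental forms \cite{GH}. To make the lifting uniform in $n$ we use an
ultraproduct, following \cite{BDLD}; see \cite{ESS} for another use of this device
to remove the number of variables from a bound.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:poly} treats spaces
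of matrix polynomials, and Section \ref{sec:arc} applies the results to arcs.
Section \ref{sec:eb} proves the two theorems above and draws a consequence for
alternating projections.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}
We put $[n]=\{1,\ldots,n\}$, $\langle U,V\rangle=\tr U^TV$ and
$\|U\|=\langle U,U\rangle^{1/2}$. The standard basis vectors are $e_1,e_2,\ldots$.
The \textit{index} of a quadratic form is the largest dimension of a subspace on
which it is negative definite. Restriction to a subspace of codimension $k$ lowers
the index by at most $k$.

Let $\pi_\pm B=(B\pm B^T)/2$. The \textit{width} of a subspace
$\cB\subset\R^{r\times r}$ is
\[
 w(\cB)=\dim(\cB+\cB^T)=\dim\pi_+\cB+\dim\pi_-\cB .
\]
It is monotone, and enlarging $\cB$ by one dimension raises it by at most $2$.
For $q\in\R^r\setminus\{0\}$, the space $q\otimes\R^r=\{qu^T:u\in\R^r\}$ has width
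$2r-1$.

We use standard facts on semialgebraic sets and real closed fields, including the
curve selection lemma, the implicit function theorem and the transfer principle;
see \cite{BCR}.

\subsection{Regular zeros}
A zero of a polynomial map is \textit{regular} if the derivative there is
surjective. Regular zeros persist under small changes of the coefficients.
The next lemma is taken from \cite[Section 20.2]{AS}. We recall a short proof.

\begin{lemma}\label{lem:AS}
Let $Q:\R^n\to\R^c$ be a homogeneous quadratic map. If $\lambda^TQ$ has index at
least $c$ for every $\lambda\neq0$, then $Q$ has a regular zero.
\end{lemma}
\begin{proof}
We use induction on $c$, the case $c=0$ being trivial. After dividing by the common
kernel of the forms, we have $Q'(z)\neq0$ for $z\neq0$. Let $z$ minimize $\|Q\|$ on
the unit sphere, and suppose $\lambda=Q(z)\neq0$. By the Lagrange condition, every
$h\in\ker Q'(z)$ is orthogonal to $z$. Since $Q(z+\eta h)=\lambda+\eta^2Q(h)$,
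minimality gives $\lambda^TQ(h)\geq0$. Then $\lambda^TQ\geq0$ on
$\ker Q'(z)\oplus\R z$, which has codimension less than $c$. This is impossible, so
$Q(z)=0$.

Choose coordinates in $\R^c$ so that $Q=(Q_1,Q_2)$, with $Q_1'(z)$ surjective and
$Q_2'(z)=0$. By induction, $Q_2$ has a regular zero on $\ker Q'(z)$. For $h$ in this
kernel and $g\in\R^n$, the map $\eta^{-2}Q(z+\eta h+\eta^2g)$ tends to
$(Q_1(h)+Q_1'(z)g,\,Q_2(h))$ as $\eta\to0$. The limit has a regular zero, and hence
so does $Q$.
\end{proof}

\subsection{Factorization}
For $A_1,\ldots,A_m\in\S^n$, define
\begin{equation}\label{eq:F}
 F(Y)=\bigl(\tr Y^TA_iY\bigr)_{i\in[m]},\qquad Y\in\R^{n\times r}.
\end{equation}

\begin{lemma}\label{lem:factor}
Let $\Span E=\{A_1,\ldots,A_m\}^\perp$, $E\cap\S^n_r\neq\emptyset$ and
$0<\gamma\leq1$. If $\dist(Y,F^{-1}(0))=O(\|F(Y)\|^\gamma)$ on bounded sets, then $E$
and $\S^n_r$ satisfy an error bound with exponent $\gamma$.
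\end{lemma}
\begin{proof}
Let $X=YY^T$ lie in a bounded set. We may assume that $\epsilon=\dist(X,E)$ is small.
Since $\|F(Y)\|=O(\epsilon)$, there is $X'\in\S^n_r\cap\Span E$ with
$\|X-X'\|=O(\epsilon^\gamma)$. If $O\in E$, we are done. Otherwise
$E=\{U\in\Span E:f(U)=1\}$ for a linear function $f$. Then
$f(X')=1+O(\epsilon^\gamma)$, and $X'/f(X')$ is the required point.
\end{proof}

\section{Spaces of matrix polynomials}\label{sec:poly}

\subsection{Leading coefficients}
Consider polynomials $P(x,y)=\sum P_{ab}x^ay^b$ with $r\times r$ matrix
coefficients, and let $D=\partial/\partial x+\partial/\partial y$. Let
$\cV=\bigoplus_k\cV_k$ be a finite-dimensional space of such polynomials, where
$\cV_k$ is homogeneous of degree $k$. We call $\cV$ \textit{admissible} if every
$P\in\cV$ satisfies
\[
 P(y,x)=P(x,y)^T,\qquad \tr P(x,x)=0,\qquad DP\in\cV .
\]
For $0\leq a\leq b$, put
\[
 \cU_{ab}=\{P\in\cV_{a+b}:(xy)^a\text{ divides }P\},\qquad
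 \cL_{ab}=\{P_{ab}:P\in\cU_{ab}\}.
\]
Both spaces are defined to be zero for $a>b$. By symmetry, the kernel of
$\cU_{ab}\to\cL_{ab}$ is $\cU_{a+1,b-1}$, so $\sum\dim\cL_{ab}=\dim\cV$. The matrices
in $\cL_{bb}$ are symmetric and traceless.

Fix $\ell$ with $\cV_k=0$ for $k>\ell$. The \textit{leading system} of $\cV$ has
unknowns $G_0,\ldots,G_\ell\in\R^{r\times r}$ and consists of the equations
\begin{equation}\label{eq:lead}
 \tr G_a^TLG_b=0\qquad(0\leq a\leq b\leq\ell,\ L\text{ in a basis of }\cL_{ab}).
\end{equation}
We call $b$ the \textit{level} of such an equation, and denote by $s_b$ the number
of equations of level at most $b$. The goal of this section is the following.

\begin{thm}\label{thm:regular}
If $\cV$ is admissible and $\dim\cV<2r$, then its leading system has regular zeros
with $G_0$ arbitrarily close to the identity matrix $I$.
\end{thm}

The smallest nontrivial case shows the role of the hypothesis.

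\begin{example}\label{ex:critical}
Let $r=2$, $M=\diag(1,-1)$ and $\cV=\Span\{M,(x+y)M,xyM\}$. The leading system is
$\tr G_a^TMG_b=0$ for $0\leq a\leq b\leq1$. Its obvious zeros $(I,tI)$ are singular,
but $G_0=I$, $G_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ is a
regular zero.

Now add $(y-x)J$ to $\cV$, where $J\neq O$ is skew-symmetric, so that $\dim\cV=2r$.
With $g_\pm=e_1\pm e_2$, the system says $G_a^Tg_+\perp G_b^Tg_-$ for all $a,b$.
For invertible $G_0$ it forces $G_1^Tg_\pm$ to be parallel to $G_0^Tg_\pm$. These
zeros form a $5$-dimensional manifold in $\R^8$. As there are four equations, none
of the zeros is regular.
\end{example}

The derivative $D$ enters only through the next inequality.

\begin{prop}\label{prop:count}
If $\cV$ is admissible, then for every $b\in[\ell]$,
\[
 w(\cL_{0b})+2\sum_{a=1}^b\dim\cL_{ab}\leq s_b .
\]
\end{prop}
\begin{proof}
Fix $b$, and put $n_a=\dim\cL_{ab}$ and $n_a^\pm=\dim\pi_\pm\cL_{ab}$. Let
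$0\leq a\leq b$, and let $\sigma$ be the sign of $(-1)^{b-a}$.

If $P\in\cU_{a+1,b}$, then $DP\in\cU_{ab}$ and $(DP)_{ab}=(a+1)P_{a+1,b}$. Hence
$\cL_{a+1,b}\subset\cL_{ab}$, which gives
\begin{equation}\label{eq:c1}
 n_a\geq n_{a+1}+n_a^{\sigma}-n_{a+1}^{\sigma}.
\end{equation}

Next write $P\in\cU_{ab}$ as $(xy)^aR$. In the coordinates $(x,y-x)$, the operator
$D$ is the derivative in the first variable, and $(xy)^a$ is monic of degree $2a$ in
that variable. Therefore $D^{2a}$ is injective on $\cU_{ab}$, and $D^{2a+1}P=0$
implies $R=(y-x)^{b-a}P_{ab}$. In the latter case $P_{ab}^T=(-1)^{b-a}P_{ab}$. Thus
\[
 D^{2a+1}P\longmapsto\pi_{-\sigma}P_{ab}
\]
is a well-defined linear map from $D^{2a+1}\cU_{ab}\subset\cV_{b-a-1}$ onto
$\pi_{-\sigma}\cL_{ab}$, where $\cV_{-1}=0$. Its domain contains
$D^{2a+2}\cU_{a+1,b}$. This subspace has dimension at least $n_{a+1}$ and is mapped
onto $\pi_{-\sigma}\cL_{a+1,b}$. Passing to the quotients, we get
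\begin{equation}\label{eq:c2}
 \dim\cV_{b-a-1}\geq n_{a+1}+n_a^{-\sigma}-n_{a+1}^{-\sigma}.
\end{equation}

Add \eqref{eq:c1} and \eqref{eq:c2} for $a=0,\ldots,b$. The left-hand sides add up to
at most $(s_b-s_{b-1})+s_{b-1}$. The right-hand sides telescope to
$2\sum_{a\geq1}n_a+n_0^++n_0^-$.
\end{proof}

\subsection{The quadratic equations}
We shall solve \eqref{eq:lead} one level at a time. The equations with $a=b$ are
quadratic in $G_b$, and the following lemma lets us apply Lemma \ref{lem:AS} to them.

\begin{lemma}\label{lem:index}
There is a neighborhood $\Omega$ of $I$, consisting of invertible matrices, with the
following property. Let $G_0\in\Omega$, let $M\in\S^r$ be nonzero and traceless, and
let $\cB\subset\R^{r\times r}$ be a subspace with $w(\cB)\leq2r-1-2c$, where $c$ is a
positive integer. Then $G\mapsto\tr G^TMG$ has index at least $c$ on
$(\cB G_0)^\perp$.
\end{lemma}
\begin{proof}
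For fixed $c$ and $\dim\cB$, the pairs $(M,\cB)$ in question with $\|M\|=1$ form a
compact set, and the index is lower semicontinuous. So it suffices to treat $G_0=I$.
We may replace $\cB$ by $\pi_+\cB\oplus\pi_-\cB$, so that $\dim\cB=w(\cB)$.

If $M$ has at least two negative eigenvalues, the index on $\cB^\perp$ is at least
$2r-\dim\cB>c$. Otherwise, after an orthogonal conjugation,
$M=\diag(\mu_1,\ldots,\mu_r)$ with $\mu_2\geq\cdots\geq\mu_r\geq0$ and
$\mu_1=-\sum_{i\geq2}\mu_i<0$. For $G=e_1u^T\pm ue_1^T$,
\[
 \tr G^TMG=\mu_1(u_1\pm u_1)^2+\sum_{i\geq2}(\mu_1+\mu_i)u_i^2 .
\]
All the numbers $\mu_1+\mu_i$ are negative, except that $\mu_1+\mu_2$ may be zero.
Let $\cG_\pm$ be the space of these matrices $G$ that lie in $\cB^\perp$. Then
\[
 \dim\cG_++\dim\cG_-\geq(r-\dim\pi_+\cB)+(r-1-\dim\pi_-\cB)\geq2c .
\]
The form is negative semidefinite on $\cG_\pm$, and can vanish only on the multiples
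of $e_1e_2^T\pm e_2e_1^T$. If its index is less than $c$ on both spaces, then both
have dimension $c$ and contain the respective matrix. In that case
$e_2e_1^T\in\cB^\perp$. Setting the $(2,1)$ entry to zero then maps $\cG_+$
injectively onto a subspace of $\cB^\perp$ on which the form is negative definite.
\end{proof}

\subsection{The bilinear equations}
The equations with $a<b$ are linear in $G_b$. We need to choose the earlier unknowns
so that these equations are independent. The next lemma identifies the only two ways
in which this can fail.

\begin{lemma}\label{lem:rank}
Let $\cA\subset\S^n$ and $\cL\subset\R^{n\times r}$ be subspaces with
$\dim\cA+\dim\cL<2r$. Let $\cM\subset\R^{n\times r}$ be a nonempty open subset of the
manifold of regular zeros of the equations $\tr Y^TAY=0$, where $A$ runs over a basis
of $\cA$. Suppose that the map $\cL\ni L\mapsto L^TY$ has a nonzero kernel for every
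$Y\in\cM$. Then one of the following holds.
\begin{enumerate}
\item For some $p\neq0$, we have $Y^Tp=0$ on a nonempty open subset of $\cM$.
\item For some $Y\in\cM$ and $q\neq0$, we have $q\otimes\R^r\subset\cL^TY$.
\end{enumerate}
\end{lemma}
\begin{proof}
We shrink $\cM$ whenever necessary to make the ranks of the maps below constant.
A dot denotes the derivative along a tangent vector $\dot Y$ of $\cM$.

Choose a smooth map $Y\mapsto L\in\cL\setminus\{O\}$ with $L^TY=O$. Then
\begin{equation}\label{eq:diff}
 L^T\dot Y=-\dot L^TY\in\cL^TY .
\end{equation}
The map $H\mapsto L^TH$ on $\R^{n\times r}$ has rank $r\rank L$, and $\cM$ has
codimension $\dim\cA$. Hence $r\rank L\leq\dim\cA+\dim\cL<2r$. So $L=pq^T$, with $p,q$
smooth, $\|p\|=1$ and $Y^Tp=0$.

Let $\rho$ be the rank of the map $Y\mapsto p$. If $\rho=0$, then (i) holds, so we
assume $\rho\geq1$. Let $\cW$ be the span of $p$ and all the vectors $\dot p$ at $Y$.
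It has dimension $\rho+1$. Since $Lq=\|q\|^2p$ and
$\dot Lq=\|q\|^2\dot p+(\dot q^Tq)p$, we have $\cW\subset\cL q$. Thus
\begin{equation}\label{eq:dimL}
 \dim\cL\geq\rho+1 .
\end{equation}
Put $\kappa=r-\dim Y^T\cW$. As $Y^Tp=0$, we have $\rho+\kappa\geq r$. Moreover
$L^T\dot Y=-q(Y^T\dot p)^T$, so \eqref{eq:diff} gives (ii) if $\kappa=0$. We assume
$\kappa\geq1$ and derive a contradiction.

Let $u\perp Y^T\cW$. Then $\langle pu^T,\dot Y\rangle=-u^TY^T\dot p=0$ for all $\dot Y$.
So $pu^T$ is normal to $\cM$, and there is a unique $A\in\cA$ with $AY=pu^T$. We claim
that $h^TAh=0$ for every $h\perp p$. The fiber of $Y\mapsto p$ through $Y$ is a
submanifold of the linear space $\{H:H^Tp=0\}$. Its codimension there is
$\dim\cA+\rho-r$, which is less than $r$ by \eqref{eq:dimL}. Hence the fiber contains
a curve through $Y$ with velocity $hg^T$ for some $g\neq0$. Differentiating
$\tr Y^TAY=0$ twice along this curve, with $A$ fixed, gives
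\[
 \|g\|^2h^TAh=-\langle AY,\ddot Y\rangle=-p^T\ddot Yu=0 ,
\]
which proves the claim.

It follows that $A=pz^T+zp^T$ for a unique $z$, and $Y^Tz=u$. As $u$ varies, $z$ runs
over a space $\cZ$ of dimension $\kappa$ that depends continuously on $Y$. Since
$u\perp Y^T\cW$, we have $\cZ\cap\cW=\{0\}$.

Choose $Y_0=Y$ and nearby points $Y_1,\ldots,Y_\rho$ of $\cM$, in directions with
independent $\dot p$. The corresponding vectors $p_0,\ldots,p_\rho$ are independent,
and their span $\cW'$ is as close to $\cW$ as we wish. So we may assume
$\cZ_i\cap\cW'=\{0\}$ for the corresponding spaces $\cZ_i$. Suppose
$\sum_i(p_iz_i^T+z_ip_i^T)=O$ with $z_i\in\cZ_i$. Applying this matrix to vectors
orthogonal to $\cW'$ shows that every $z_i$ lies in $\cW'$, and hence is zero.
Therefore $\dim\cA\geq(\rho+1)\kappa$. Together with \eqref{eq:dimL}, this yields
\[
 \dim\cA+\dim\cL\geq(\rho+1)(\kappa+1)\geq2(\rho+\kappa)\geq2r ,
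\]
contrary to the hypothesis.
\end{proof}

\subsection{Proof of Theorem \ref{thm:regular}}
Take the neighborhood $\Omega$ of Lemma \ref{lem:index} open and as small as desired.
Let $\cM_b$ be the set of tuples $(G_0,\ldots,G_b)$ with $G_0\in\Omega$ such that, for
each $a\leq b$, the equations of level $a$ hold and have independent gradients with
respect to $G_a$. The Jacobian is block triangular, so $\cM_b$ is an open set of
regular zeros of the equations of level at most $b$. We have $I\in\cM_0$, because
$\cL_{00}$ consists of traceless matrices. Assuming $\cM_{b-1}\neq\emptyset$, we show
$\cM_b\neq\emptyset$.

Stack $G_0,\ldots,G_{b-1}$ into a $br\times r$ matrix $Y$, and regard
$\cL=\cL_{0b}\times\cdots\times\cL_{b-1,b}$ as a space of such matrices. The equations
of level $b$ with $a<b$ say that $G_b$ is orthogonal to
$\cL^TY=\sum_{a<b}\cL_{ab}^TG_a$. We claim that $L\mapsto L^TY$ is injective for some
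$Y\in\cM_{b-1}$. Otherwise $\cL\neq\{O\}$ and Lemma \ref{lem:rank} applies.

In case (i), we have $\sum_{a<b}G_a^Tp_a=0$ on an open subset of $\cM_{b-1}$. Let $a$
be the largest index with $p_a\neq0$. Then $a\geq1$, as $G_0$ is invertible. At a point
of this subset, the gradients with respect to $G_a$ of the equations of level $a$ span
$\cB=\sum_{i\leq a}\cL_{ia}^TG_i$. By triangularity, every $H\in\cB^\perp$ is the
component $\dot G_a$ of a tangent vector with $\dot G_i=O$ for $i<a$. Hence $H^Tp_a=0$,
which means $p_a\otimes\R^r\subset\cB$. Proposition \ref{prop:count} now gives the
contradiction
\[
 2r-1\leq w(\cB G_0^{-1})\leq w(\cL_{0a})+2\sum_{i=1}^a\dim\cL_{ia}
 \leq s_a<s_b\leq2r-1 .
\]

In case (ii), the space $\cL^TYG_0^{-1}$ has width at least $2r-1$. It contains
$\cL_{0b}^T$, with codimension at most $\sum_{a=1}^{b-1}\dim\cL_{ab}-1$ because
$L\mapsto L^TY$ is not injective. By Proposition \ref{prop:count}, its width is at most
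$s_b-2$. This is again a contradiction, and the claim follows.

Fix $Y$ as in the claim and put $c=\dim\cL_{bb}$. Proposition \ref{prop:count} gives
$w(\cL^TYG_0^{-1})\leq2r-1-2c$. By Lemmas \ref{lem:index} and \ref{lem:AS}, the $c$
equations with $a=b$, restricted to $(\cL^TY)^\perp$, have a regular zero $G_b$. (If
$c=0$, take $G_b=O$.) Then $(G_0,\ldots,G_b)\in\cM_b$. \qed

\medskip
For fixed $r$ and $\ell$, Theorem \ref{thm:regular} is a first-order statement. It
therefore holds over every real closed field.

\section{Leading terms along an arc}\label{sec:arc}

Let $\K$ be the real closed field of germs at $t=0^+$ of semialgebraic functions. Its
elements are Puiseux series. We write $\ord f$ for the leading exponent of $f$, with
$\ord0=\infty$. The order of a matrix is the least order of its entries. The derivation
$\partial=t\,d/dt$ satisfies $\ord\partial f=\ord(f-f_0)\geq\ord f$, where $f_0$ is the
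coefficient of $t^0$. By an \textit{arc} we mean a finite sum
$Y=\sum_\alpha Y_\alpha t^\alpha$ with $Y_\alpha\in\R^{n\times r}$ and rational
$\alpha\geq0$.

\subsection{Forms of small index}

\begin{lemma}\label{lem:small}
Let $Z\in\S^n$ have index at most $\nu$, and let $Y$ be an arc with
\[
 \ord\,(\partial^aY)^TZY\geq2\beta\qquad(a=0,\ldots,2\nu).
\]
Then the quadratic form of $Z$ vanishes on the span of the columns of all $Y_\alpha$
with $\alpha<\beta$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the least value of $\alpha+\alpha'$ with $Y_\alpha^TZY_{\alpha'}\neq O$.
It suffices to show that $\gamma\geq2\beta$, if $\gamma$ exists. Put
$P_\alpha=Y_\alpha^TZY_{\gamma-\alpha}$, and let $\alpha_1<\cdots<\alpha_k$ be the
exponents below $\gamma/2$ with $P_\alpha\neq O$. Choose columns $u_i$ of $Y_{\alpha_i}$
and $v_i$ of $Y_{\gamma-\alpha_i}$ with $u_i^TZv_i\neq0$. By minimality, $u_i^TZu_j=0$ for
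all $i,j$, and $u_i^TZv_j=0$ for $i<j$. So the Gram matrix of these vectors with respect
to $Z$ has the form $\left(\begin{smallmatrix}O&T\\T^T&*\end{smallmatrix}\right)$ with $T$
invertible. Its index is $k$, and hence $k\leq\nu$.

Since $P_{\gamma-\alpha}=P_\alpha^T$, at most $2\nu+1$ of the $P_\alpha$ are nonzero. The
coefficient of $t^\gamma$ in $(\partial^aY)^TZY$ is $\sum_\alpha\alpha^aP_\alpha$. By
Vandermonde's determinant, it is nonzero for some $a\leq2\nu$.
\end{proof}

\begin{example}
The case $\nu=0$ recovers the degree bound of \cite{OSW1}. Let $A\in\S^n_+$, and let
$\lambda(t)=O(t^3)$ be an eigenvalue of $A+tB$ with analytic unit eigenvector $u(t)$.
Then $u^TAu=\lambda-t\lambda'=O(t^3)$. The lemma, applied to a truncation of $u$, gives
$Au=O(t^2)$. Hence $Au(0)=Bu(0)=0$, and $\lambda$ vanishes identically.
\end{example}

\subsection{Lifting approximate solutions}

\begin{thm}\label{thm:lift}
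For $m<2r$ there is an integer $N(m,r)\geq2$ with the following property. Let $n$ and
$A_1,\ldots,A_m\in\S^n$ be arbitrary, define $F$ by \eqref{eq:F}, and let $Y$ be an arc
with $\ord F(Y)\geq N(m,r)$. Then there is $Y'\in\K^{n\times r}$ with $F(Y')=0$ and
$\ord(Y'-Y)>1$.
\end{thm}
\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Suppose that the statement fails
for $m$. Then for each $j=1,2,\ldots$ there are data $n,A_1,\ldots,A_m,Y$ with
$\ord F(Y)\geq j$ for which no such $Y'$ exists. We omit $j$ from the notation where
possible. Fix a nonprincipal ultrafilter. Limits in $j$, and the phrase ``for almost all
$j$'', refer to this ultrafilter.

\smallskip
\noindent\textit{Step 1: a limit field.}
Let $\K^*$ be the ultrapower of $\K$, which is real closed. Put
\[
 \cO=\{(f_j)\in\K^*:\lim\ord f_j>-\infty\},\qquad
 \fm=\{(f_j)\in\K^*:\lim\ord f_j=\infty\}.
\]
Then $\cO$ is a convex valuation ring with maximal ideal $\fm\neq\{0\}$. Consequently
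$\F=\cO/\fm$ is real closed and $\cO$ is Henselian \cite[Section 4.3]{EP}. Thus, for a
polynomial map over $\cO$, every regular zero of its reduction modulo $\fm$ lifts to a
zero over $\cO$. The derivation $\partial$ preserves $\cO$ and $\fm$, and so acts on
$\F$. Since $\ord\partial f=\ord(f-f_0)$, an element of $\F$ annihilated by $\partial$ is
represented by a sequence of real numbers.

\smallskip
\noindent\textit{Step 2: the leading forms.}
Put $Y^{[a]}=\partial^aY/a!$. The matrices $(Y^{[a]})^TA_iY^{[b]}$ have the fixed size
$r\times r$ and nonnegative order, so they define matrices over $\F$. For $v\in\F^m$,
consider the formal power series over $\F$
\[
 K_v(x,y)=\sum_{i=1}^mv_i\sum_{a,b\geq0}(Y^{[a]})^TA_iY^{[b]}\,x^ay^b .
\]
Clearly $K_v(y,x)=K_v(x,y)^T$. The coefficient of $x^k$ in $\tr K_v(x,x)$ is
$v^T\partial^kF(Y)/k!$, which is zero in $\F$. Letting $\partial$ act on the coefficients,
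we also have
\begin{equation}\label{eq:conn}
 K_{\partial v}=\partial K_v-DK_v .
\end{equation}
Let $\cV_k$ consist of the parts of degree $k$ of those $K_v$ that have no terms of lower
degree. If $K_v$ starts with $P\in\cV_k$, then by \eqref{eq:conn} the series
$K_{\partial v}$ equals $-DP$ up to terms of degree at least $k$. Hence
$\cV=\bigoplus_k\cV_k$ is admissible over $\F$.

By \eqref{eq:conn}, the space $\{v:K_v=0\}$ is stable under $\partial$. Let $c$ be its
dimension. If $v$ belongs to its reduced echelon basis, then $\partial v$ lies in the
space and has zero pivot entries, so $\partial v=0$. Thus this basis is represented by real
vectors. Replacing $A_1,\ldots,A_m$ by an invertible real linear transformation of them
for each $j$, we may assume that the basis is $e_1,\ldots,e_c$. Then $\dim\cV=m-c<2r$.

\smallskip
\noindent\textit{Step 3: the last $m-c$ equations.}
Fix $\ell$ with $\cV_k=0$ for $k>\ell$. For $G=(G_0,\ldots,G_\ell)$, put
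\[
 Y_G=\sum_{a=0}^\ell Y^{[a]}G_a,\qquad \Phi_i(G)=\tr Y_G^TA_iY_G .
\]
The $\Phi_i$ are quadratic forms over $\cO$, and $\Phi_1,\ldots,\Phi_c$ have coefficients in
$\fm$. We claim that the reduction of $(\Phi_{c+1},\ldots,\Phi_m)$ has a regular zero
$\bar G$ over $\F$ with
\begin{equation}\label{eq:close}
 \|\bar G-(I,O,\ldots,O)\|<t^2 .
\end{equation}

For each equation $(a,b,L)$ of the leading system \eqref{eq:lead}, choose
$v\in\Span\{e_{c+1},\ldots,e_m\}$ such that $K_v$ starts with a form $P\in\cU_{ab}$ with
$P_{ab}=L$. These vectors are a basis of the span. Let $\theta(a)=(2\ell^2+1)a-a^2$. Among
the terms $x^{a'}y^{b'}$ of $K_v$ with $a',b'\leq\ell$, the weight $\theta(a')+\theta(b')$ is
smallest exactly for $\{a',b'\}=\{a,b\}$. Hence
\[
 \eta^{-\theta(a)-\theta(b)}\sum_iv_i\,
 \Phi_i\bigl(\eta^{\theta(0)}G_0,\ldots,\eta^{\theta(\ell)}G_\ell\bigr)
\]
is a polynomial in $(\eta,G)$ over $\F$. Its value at $\eta=0$ is a positive multiple of
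$\tr G_a^TLG_b$. Apply Theorem \ref{thm:regular} and the implicit function theorem over $\F$,
and take $\eta>0$ sufficiently small in $\F$. Since $\theta(0)=0$ and $\theta(a)>0$ for
$a\in[\ell]$, the claim follows.

\smallskip
\noindent\textit{Step 4: the first $c$ equations.}
Suppose $c\geq1$. Let $\nu_j$ be the least index of a nontrivial real linear combination of
$A_1,\ldots,A_c$, and let $Z$ attain it. We show that $\lim\nu_j=\infty$.

Otherwise $\nu_j=\nu$ for almost all $j$ and a fixed $\nu$. Since $K_{e_i}=0$ for $i\leq c$,
the hypothesis of Lemma \ref{lem:small} holds with $\beta=N(m-1,r)$ for almost all $j$. Fix
such a $j\geq\beta$. The columns of $\widetilde Y=\sum_{\alpha<\beta}Y_\alpha t^\alpha$ lie in
a real subspace on which the form of $Z$ vanishes. On this subspace one of the $m$ equations
is redundant, and $\ord F(\widetilde Y)\geq\beta$. The induction hypothesis gives a zero $Y'$
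of $F$ with $\ord(Y'-\widetilde Y)>1$. Then $\ord(Y'-Y)>1$, a contradiction.

Now consider, for each $j$, the space
\[
 \cW=\{u\in\K^n:u^TA_iY^{[a]}=0\text{ for }i\in[m],\ 0\leq a\leq\ell\}.
\]
Its codimension is at most $mr(\ell+1)$, independently of $j$. Let the columns of $R$ be an
orthonormal basis of $\cW$ over $\K$. Then $\ord R\geq0$, and the real matrix $R(0)$ has
orthonormal columns. For almost all $j$ we have $\nu_j\geq c+mr(\ell+1)$, so the forms
$R(0)^TA_iR(0)$, $i\in[c]$, have a regular zero by Lemma \ref{lem:AS}. The implicit function
theorem then provides $u_0,\ldots,u_c\in\cW$ of nonnegative order such that
\[
 u_0^TA_iu_0=0,\qquad 2u_0^TA_iu_k=\delta_{ik}\qquad(i,k\in[c]).
\]
Put $u(\xi)=u_0+\sum_{k=1}^c\xi_ku_k$. If $c=0$, put $u=0$.

\smallskip
\noindent\textit{Step 5: an exact solution.}
Choose $\epsilon\in\fm\setminus\{0\}$ such that $\epsilon^4$ bounds the absolute values of the
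finitely many coefficients of $\Phi_1,\ldots,\Phi_c$. Let $Y'=Y_G+\epsilon u(\xi)e_1^T$. By the
definition of $\cW$,
\[
 \tr Y'^TA_iY'=\Phi_i(G)+\epsilon^2u(\xi)^TA_iu(\xi)\qquad(i\in[m]).
\]
Divide the first $c$ of these polynomials by $\epsilon^2$. We obtain a polynomial map in
$(\xi,G)$ over $\cO$. Modulo $\fm$, its first $c$ components are $u(\xi)^TA_iu(\xi)$ and its
other components are $\Phi_i(G)$. So $(0,\bar G)$ is a regular zero of the reduction, and it
lifts to a zero over $\cO$. For almost all $j$, the resulting $Y'$ satisfies $F(Y')=0$, and
\eqref{eq:close} gives $\ord(Y'-Y)>1$. This contradicts the choice of the data.
\end{proof}

\section{Error Bounds and Alternating Projections}\label{sec:eb}

In the examples below, we regard $X\in\S^n_r$ as the Gram matrix of $n$ named vectors in
$\R^r$. Linear equations in $X$ are written in terms of their inner products.

\subsection{Singularity degree}

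\begin{proof}[Proof of Theorem \ref{thm:sd}]
First suppose that $E$ contains a positive definite matrix. Let $A_1,\ldots,A_m$ be a basis of
$(\Span E)^\perp$, so that $m\leq r$. Every nontrivial combination of them is indefinite.
Hence there is $\kappa>0$ such that $\sum\lambda_iA_i$ has an eigenvalue at most $-\kappa$
whenever $\|\lambda\|=1$.

Given $Y$, let $Y'$ minimize $\|F(Y')\|+\frac\kappa2\|Y'-Y\|^2$. Suppose $F(Y')\neq0$, and put
$\lambda=F(Y')/\|F(Y')\|$. Take a unit vector $h$ with $\sum\lambda_ih^TA_ih\leq-\kappa$. Since
$m-1<r$, there is a unit vector $g\in\R^r$ such that the derivative of $F$ at $Y'$ along $hg^T$
is a multiple of $\lambda$. The second derivative of the objective along $hg^T$ is then at most
$-2\kappa+\kappa<0$, which is impossible. Thus $F(Y')=0$ and
$\|Y'-Y\|^2\leq2\|F(Y)\|/\kappa$. Lemma \ref{lem:factor} gives the exponent $1/2$.

In general, let $\Pi$ be the orthogonal projection onto the range of a matrix of maximal rank in
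$E\cap\S^n_+$. Then $\Pi U\Pi=U$ for all $U\in E\cap\S^n_+$. Let $X\in\S^n_r$ lie in a bounded
set, and put $\epsilon=\dist(X,E)$. Sturm's bound \cite{St} states that
$\dist(X,E\cap\S^n_+)=O(\epsilon^{2^{-d}})$. Hence $\Pi X\Pi\in\S^n_r$ lies within
$O(\epsilon^{2^{-d}})$ of both $X$ and $E\cap\Pi\S^n\Pi$. Now apply the first case to
$E\cap\Pi\S^n\Pi$, on the range of $\Pi$.
\end{proof}

\begin{example}\label{ex:sharp}
We add one equation to Sturm's chain \cite{St}. Let $r\geq d+1$, take vectors
$z_1,\ldots,z_r,u,v,w_1,\ldots,w_d$, put $w_{d+1}=0$, and impose the $d+1$ equations
\[
 \|u\|^2-\|v\|^2=\langle z_1,w_1\rangle,\qquad
 \|w_i\|^2=\langle z_1,w_{i+1}\rangle\quad(i\in[d]).
\]
Every solution has $w_i=0$ and $\|u\|=\|v\|$, and the singularity degree is at most $d$. The
choice $z_i=e_i$, $u=te_1$, $v=0$, $w_i=t^{2^i}e_1$ has residual $t^{2^{d+1}}$. Where the $z_i$
form a basis, $\|u\|-\|v\|$ is a locally Lipschitz function on $\S^n_r$. So the distance to the
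solutions is at least a constant times $t$. Thus the exponent $2^{-(d+1)}$ cannot be improved,
and by Theorem \ref{thm:sd} the singularity degree equals $d$.
\end{example}

\begin{example}\label{ex:cubic}
Take vectors $z_1,\ldots,z_r,u,v$ and the $r+1$ equations
\[
 \langle v,z_i\rangle=0\quad(i<r),\qquad \langle v,z_r\rangle=\|u\|^2,\qquad
 \langle u,v\rangle=0 .
\]
Without the rank constraint they have a positive definite solution, so $d=0$. Where the $z_i$
form a basis of $\R^r$, let $z^*$ be the last vector of the dual basis. Then
$\langle u,z^*\rangle$ is a smooth function of $X$. It vanishes on solutions, because
$v=\|u\|^2z^*$. The choice $z_i=e_i$, $u=te_r$, $v=t^2e_r$ has residual $t^3$ and
$\langle u,z^*\rangle=t$. Hence the exponent is at most $1/3$, and Theorem \ref{thm:sd} fails
for $r=\codim\Span E-1$.
\end{example}

\subsection{Proof of Theorem \ref{thm:main}}
(i) Each step of the facial reduction uses a new independent element of $(\Span E)^\perp$, so
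$d\leq m$. Thus Theorem \ref{thm:sd} gives the exponent $2^{-(m+1)}$ for all $r\geq m$. Only
finitely many values of $r$ remain. Fix one of them, put $N=N(m,r)$, and write
$\Span E=\{A_1,\ldots,A_m\}^\perp$.

Let $\delta(Y)=\dist(Y,F^{-1}(0))$. By Lemma \ref{lem:factor}, it suffices to show that
$\delta(Y)^N=O(\|F(Y)\|)$ on bounded sets. If this fails, the curve selection lemma gives
$Y\in\K^{n\times r}$ with $\ord Y\geq0$, $\delta(Y)>0$ and $\|F(Y)\|=o(\delta(Y)^N)$ as
$t\to0^+$. Then $\delta(Y)\to0$. After replacing $t$ by a rational power of $t$, we have
$\ord\delta(Y)=1$ and $\ord F(Y)\geq N$. Both properties persist when we delete the terms of $Y$
with exponent greater than $N$, so we may assume that $Y$ is an arc. Theorem \ref{thm:lift} now
gives $\ord\delta(Y)>1$, a contradiction.

(ii) Put $\ell=n-r-2\geq1$. Take the $n$ vectors $z_1,\ldots,z_{r-1},p,q,u_0,\ldots,u_\ell$, and
put $u_{\ell+1}=0$. Define $E$ by the $2r+1\leq m$ equations
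\begin{gather*}
 \langle p,z_i\rangle=\langle q,z_i\rangle=0\qquad(i\in[r-1]),\\
 \|p\|^2=\sum_{i=0}^\ell\|u_i\|^2,\qquad
 \langle p,q\rangle=\sum_{i=0}^\ell\langle u_i,u_{i+1}\rangle,\qquad
 \|q\|^2=\sum_{i=0}^\ell\|u_{i+1}\|^2 .
\end{gather*}
This subspace contains a positive definite diagonal matrix. Let $X_*\in E\cap\S^n_r$ be given by
$z_i=e_{i+1}$, $p=u_0=e_1$, and all other vectors zero.

Consider $X\in E\cap\S^n_r$ near $X_*$. The $z_i$ are independent and $p,u_0\neq0$. The first
line of equations forces $q=\lambda p$ for some $\lambda\in\R$. The second line gives
\[
 \sum_{i=0}^\ell\|u_{i+1}-\lambda u_i\|^2=\|q-\lambda p\|^2=0 .
\]
Hence $\lambda^{\ell+1}u_0=u_{\ell+1}=0$, so $\lambda=0$ and $\langle p,q\rangle=0$.

For small $t>0$, keep $z_i=e_{i+1}$ and put $u_i=t^ie_1$ for $0\leq i\leq\ell$. Let $a,b,c$ be
the three sums in the second line, in order. Put $p=\sqrt a\,e_1$ and $q=(b/\sqrt a)e_1$. The
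resulting Gram matrix $X(t)\in\S^n_r$ tends to $X_*$. It violates only the last equation, by
\[
 0\leq c-b^2/a\leq c-2tb+t^2a=t^{2\ell+2}.
\]
Since $\langle p,q\rangle=b\geq t$, we obtain
\begin{equation}\label{eq:slow}
 \dist(X(t),E\cap\S^n_r)\geq t,\qquad \dist(X(t),E)\leq Ct^{2(n-r-1)}
\end{equation}
for some $C>0$ and all small $t>0$. \qed

\subsection{Alternating projections}
Let $P_E$ and $P_{\S^n_r}$ be the metric projections. Starting from $X_0\in\S^n_r$, define
$U_k=P_E(X_k)$ and $X_{k+1}\in P_{\S^n_r}(U_k)$.

\begin{cor}
Under the hypotheses of Theorem \ref{thm:main}\,(i), every bounded sequence of this kind
satisfies
\[
 \dist(X_k,E\cap\S^n_r)=O\bigl(\|X_k-U_k\|^{1/N}\bigr).
\]
For the subspace of Theorem \ref{thm:main}\,(ii), there is $\kappa>0$ such that for every
neighborhood of $X_*$ and every sufficiently large $k$, some $X_0$ in this neighborhood gives
\[
 \dist(X_k,E\cap\S^n_r)\geq\kappa\,k^{-1/(2n-2r-3)} .
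\]
\end{cor}
\begin{proof}
The first assertion is immediate. For the second, note that $\dist(X_k,E)$ is nonincreasing and
$\|X_{k+1}-X_k\|\leq2\dist(X_k,E)$. For $X_0=X(t)$, the estimates \eqref{eq:slow} give
$\dist(X_k,E\cap\S^n_r)\geq t-2kCt^{2(n-r-1)}$. Take $t=(4Ck)^{-1/(2n-2r-3)}$.
\end{proof}

Thus, above the threshold, the computable gap $\|X_k-U_k\|$ bounds the error with an exponent
independent of $n$. Below it, no rate $O(k^{-\gamma})$ with $\gamma>0$ independent of $n$ holds
uniformly for initial points near a solution. This happens even though, by Slater's condition,
alternating projections for the same subspace and $\S^n_+$ converge linearly \cite{DLW}.
Example \ref{ex:critical} shows that Theorem \ref{thm:regular} fails for $\dim\cV=2r$, so the
critical case $r=m/2$ needs a further argument.

\end{document}
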